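\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\renewcommand{\theass}{A\arabic{ass}}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\ov}{\overline}
\newcommand{\id}{\mathbf 1}
\newcommand{\de}{\mathrm d}
\newcommand{\dW}{\mathrm d_{\mathrm W}}
\newcommand{\HS}{\mathrm{HS}}
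\newcommand{\op}{\mathrm{op}}
\newcommand{\lm}{\lambda_{\min}^K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ep}{ep}

\title[Gaussian process limit without light cones]{The Gaussian process limit of trained locally scrambling quantum neural networks without light cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider quantum neural networks with $m$ qubits and $L$ layers in which arbitrary two-qubit gates alternate with trainable one-qubit gates initialized as $2$-designs. The output is the expectation of a sum of one-qubit observables, and $N^2$ denotes its largest variance at initialization. The Gaussian process theorems of [Girardi and De Palma, CMP 2025] and [Melchor Hernandez \emph{et al.}, AHP 2025] apply to such a network after training only if its light cones are small and $N\gg m^{2/5}$. We remove the first condition and replace the second with $N\ge\operatorname{polylog}(mL)$. More precisely, suppose that the labels, the number of inputs and the inverse of the normalized covariance at initialization are bounded. Then, once $N$ exceeds a fixed power of $\log(mL)$, gradient flow on the quadratic loss fits the training set with high probability. Moreover, the law of the trained network stays within Wasserstein distance $\operatorname{polylog}(mL)/N$ of a Gaussian process at all times. Nothing further is assumed about the depth, the connectivity, the two-qubit gates or the input states. For pure product inputs and observables of unit norm, the condition on $N$ holds at large $m$ for every circuit with $L\le(1-\varepsilon)\log_3m$. It also holds for circuits of polynomial depth with sufficiently weak gates, whose light cones can be the whole register. The proof starts from a conservation law of two-qubit gates, which bounds the mean-square influence of every parameter by an absolute constant.
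\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A quantum neural network computes a function of its input by running a parametric quantum circuit and returning the expectation value of an observable. Its parameters are drawn at random and then adjusted by a gradient method. Two obstacles to this procedure are well known. The output and its gradient may be exponentially small, which is called a barren plateau \cite{mcclean,cerezo,napp}, and the loss may have many poor local minima even when the gradients are large \cite{anschuetz}. A basic task of the theory is to find conditions under which training succeeds, and to describe the function that it produces.

For classical networks of large width this description is provided by the neural tangent kernel \cite{jacot,lee,chizat}. The kernel is almost deterministic and almost constant during training, the loss tends to zero, and the trained network is a Gaussian process with explicit mean and covariance. Abedi, Beigi and Taghavi \cite{abedi} proved lazy training for geometrically local quantum circuits of constant depth. Girardi and De Palma \cite{GDP} allowed the depth to grow and obtained the Gaussian process limit for networks that measure a sum of one-qubit observables. Melchor Hernandez, Girardi, Pastorello and De Palma \cite{source} made the limit quantitative and uniform in the training time. This theory has since been used for the classical simulation of trained networks with Clifford encodings \cite{ntkalg} and extended to physics-informed networks \cite{pinn}. Gaussian processes and kernel dynamics also arise for a different reason when the whole circuit is modelled by a Haar random unitary \cite{garcia,liu}.

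The picture put forward in \cite{GDP,source} is that a wide network can fail to train only through a loss of signal. The theorems, however, need a second hypothesis. Let $m$ be the number of qubits, $L$ the depth, and $N^2$ the variance of the unnormalized output at initialization. Let $|\mathcal M|$ and $|\mathcal N|$ be the largest sizes of a future and of a past light cone. The error bound of \cite{source} for the trained network is proportional to
\begin{equation}\label{eq:old}
\frac{L^2\,m^{9/4}\,|\mathcal M|^{11/2}\,|\mathcal N|^{9/2}}{N^5}\,(1+\log N),
\end{equation}
and the qualitative theorem of \cite{GDP} has a similar hypothesis with $m^2$ in place of $m^{9/4}$. The light cones enter because the proofs use the exact independence of most pairs of measured qubits. A light cone can double at every layer, however weak the gates are. These results therefore stop applying long before the signal disappears. Some additional hypothesis is needed, since a general network with large light cones need not be Gaussian \cite[Appendix A]{GDP}.

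We ask whether the size of the signal alone is enough for \emph{locally scrambling} networks, by which we mean that each trainable one-qubit gate is initialized as a $2$-design. Randomness of this type is a standard assumption in the study of barren plateaus and of classical simulation \cite{cerezo,napp,angrisani}. Three rotations per qubit are enough to produce it within the model of \cite{GDP,source}.

\subsection{Our results}
The answer is positive. In the next three statements the network alternates layers of trainable one-qubit $2$-designs with layers of arbitrary one- and two-qubit gates on disjoint qubits, and measures a sum of one-qubit observables. The gates and the initial state may depend on the input in any way. There are $\ov N$ possible inputs, collected in the vector $\ov X$, and $n$ training examples with labels in $[-1,1]$. We write $f(\Theta,x)$ for the output divided by $N$ and $\ov\K_0$ for its covariance matrix at initialization, which we take to be invertible. We set $\kappa=\|\ov\K_0^{-1}\|_\op$ and $\Lambda=\log(3mL\ov N)$, and $\dW$ is the Wasserstein distance of order $1$.

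\begin{thm}[Convergence at initialization, informal statement]
For every such network,
\[
\dW\big(f(\Theta,\ov X),\mathcal N(0,\ov\K_0)\big)\le C\sqrt\kappa\;\ov N^{3/2}\,\frac{\Lambda}{N}.
\]
\end{thm}

Our main result concerns the parameters $\Theta_t$ obtained by gradient flow on the quadratic loss.

\begin{thm}[Convergence of the trained network, informal statement]\label{thm:intro}
If $N\ge C(n\kappa\Lambda^2)^{10}$, then for all $t\in[0,\infty]$
\[
\dW\big(f(\Theta_t,\ov X),\mathcal N(\mu_t,\ov\K_t)\big)\le C\,\ov N^2\,\frac{(n\kappa\Lambda^2)^{10}}{N},
\]
where $\mu_t$ and $\ov\K_t$ are the mean and the covariance predicted by the neural tangent kernel.
\end{thm}

It follows from a global convergence theorem for the gradient flow.

\begin{thm}[Lazy training, informal statement]
Under the hypothesis of Theorem~\ref{thm:intro}, with probability at least $1-m^{-2}$ the loss tends to zero exponentially fast and no parameter moves by more than $C(n\kappa\Lambda^2)^5/\sqrt{LN}$.
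\end{thm}

The formal statements are Theorems~\ref{thm:init}, \ref{thm:trained} and \ref{thm:lazy}. They contain no light cones, and apart from $N$ and $\kappa$ they depend on the circuit only through the logarithm of its size. Thus the requirement $N\gg m^{9/20}$ of \eqref{eq:old}, or $N\gg m^{2/5}$ in \cite{GDP}, becomes polylogarithmic. When $N$ is of order $\sqrt m$ our rate is $m^{-1/2}$ up to logarithms. For comparison, \eqref{eq:old} gives at best $m^{-1/4}$ for these networks, and it bounds a truncated distance.

For pure product inputs and observables of unit norm we show that $N^2\ge m\,3^{-L}$ whatever the gates are. We also show that $N^2$ is of order $m$ at any depth if the two-qubit gates are within $L^{-1/2}$ of the identity. In the latter case every measured qubit may depend on every input qubit. If the inputs are random product states and the gates do not depend on them, the hypothesis on $\kappa$ holds automatically (Corollary~\ref{cor:all}).

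The price is the $2$-design assumption, which \cite{GDP,source} do not make, and a larger power of $n$. Our theorems say nothing when $N$ is bounded, and so they do not cover every network with inverse polynomial variance. Appendix~\ref{app:counter} shows that the conclusion can fail if $N$ stays bounded, if the trainable gates are not scrambling, or if several two-qubit gates may act on a qubit between consecutive trainable layers.

The proof has three steps.

\emph{Bounded influence.} Second moments of locally scrambling circuits are described by classical Markov chains \cite{oliveira,harrowlow,kuo,dalzell,napp}. We use the chain that records which qubits form a singlet with their partner in a second copy of the circuit. These variables are familiar from shadow enumerators and Bell sampling \cite{rains,bell}, and related parity variables were used recently for brickwork circuits \cite{brickwork}. A two-qubit gate conserves the parity of the number of singlets on its two sites. Two strings of two bits with different parities always differ in exactly one place, so in the language of path coupling \cite{bubley} a single discrepancy never multiplies. As a result, each derivative of the unnormalized output has mean square at most $4$. This takes the place of the pointwise bound $2|\mathcal M|$ used in \cite{GDP,source}.

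\emph{Concentration of overlaps.} Given all layers but the last, the output is a sum of independent terms. Its covariance is an overlap between two collections of Bloch vectors. We reveal the gates one at a time, and the first step shows that the resulting martingale has bounded increments. A convex potential shows that its total variance is of order at most $N^2\Lambda^2$ when $N\ge\Lambda$, although it may have $mL$ steps.

\emph{Training.} We express the tangent kernel through overlaps by means of the heat semigroup and Markov's inequality for polynomials, a combination used on the Hamming cube in \cite{eskenazis}. This gives concentration of the kernel at initialization. To carry it along the trajectory we bound the compression of volume by the flow, as in the theory of rough vector fields \cite{cruzeiro,diperna}.

Section~\ref{sec:prel} describes the model, and Section~\ref{sec:tools} collects the probabilistic tools. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:overlap} contains the first two steps above. Sections~\ref{sec:init} and \ref{sec:train} treat the network at initialization and after training, and Section~\ref{sec:concl} concludes. Appendices~\ref{app:N} and \ref{app:counter} contain the examples and the counterexamples.

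\begin{table}[t]
\caption{Main notation.}
\begin{tabular}{lll}
\toprule
Symbol & Description & Introduced in\\
\midrule
$m$, $L$, $q$ & qubits, trainable layers, rotations per trainable gate & Section~\ref{sub:qnn}\\
$\ov N$, $n$ & number of possible inputs and of training examples & Section~\ref{sub:data}\\
$F$, $N$, $f$ & output, normalization, normalized output & Section~\ref{sub:ass}\\
$\ov\K_0$, $\kappa$ & covariance at initialization, norm of its inverse & Section~\ref{sub:ass}\\
$\Lambda$ & $\log(3mL\ov N)$ & Section~\ref{sub:ass}\\
$\hat K_\Theta$, $K$ & empirical and analytic neural tangent kernel & Section~\ref{sub:ntk}\\
$r$, $\nu$ & rescaled Bloch vectors and measurement directions & Section~\ref{sub:pauli}\\
$D_j$ & second moment of the observable evolved back to step $j$ & Section~\ref{sub:pauli}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prel}

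We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\op$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms. For a random vector, $\|Z\|_p=(\E|Z|^p)^{1/p}$. For a random matrix the same notation is used with the Hilbert--Schmidt norm. The Pauli matrices are $\sigma=(\sigma_1,\sigma_2,\sigma_3)$.

\subsection{Training data}\label{sub:data}
The input space $\X$ has $\ov N<\infty$ elements, listed in the vector $\ov X$. The training set consists of $n$ distinct inputs $X=(x^{(1)},\dots,x^{(n)})^T$ with labels $Y\in[-1,1]^n$. Functions are applied to these vectors entrywise. For a kernel $K$, the matrix with entries $K(x^{(i)},x^{(j)})$ is written $K(X,X^T)$.

\subsection{Quantum neural networks}\label{sub:qnn}
Fix an integer $q$. A \emph{block} is a trainable one-qubit gate
\[
u=e^{-i\theta_q\,g_q\cdot\sigma}\cdots e^{-i\theta_1\,g_1\cdot\sigma},
\]
where $g_1,\dots,g_q\in\R^3$ are fixed unit vectors. We denote by $R(u)\in SO(3)$ its action on Bloch vectors. The circuit is
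\begin{equation}\label{eq:circuit}
U(\Theta,x)=W_L(\Theta)\,V_{L-1}(x)\,W_{L-1}(\Theta)\cdots V_1(x)\,W_1(\Theta),
\qquad W_\ell(\Theta)=\bigotimes_{k=1}^m u_{\ell,k}.
\end{equation}
Every block $u_{\ell,k}$ has its own $q$ parameters, so $\Theta$ ranges over the torus $(\R/\pi\mathbb Z)^{qLm}$. From now on, $C$ denotes a positive constant that depends only on $q$ and may change from line to line.

\subsection{Assumptions on architecture and initialization}\label{sub:ass}

\begin{ass}\label{A1}
For each $\ell<L$ the qubits are partitioned into pairs and singletons, independently of $x$, and $V_\ell(x)$ is a tensor product of arbitrary unitaries on the parts. The initial state $\rho(x)$ is an arbitrary density matrix. The output is
\[
F(\Theta,x)=\sum_{k=1}^m\tr\big[U(\Theta,x)\rho(x)U(\Theta,x)^\dagger\,\mathcal O_k\big],
\]
where $\mathcal O_k=o_k\cdot\sigma$ acts on qubit $k$ and $|o_k|\le1$.
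\end{ass}

\begin{ass}\label{A2}
At initialization the parameters are independent and uniform. Every block is then a $2$-design, that is,
\begin{equation}\label{eq:design}
\E\,R(u)=0,\qquad \E\big[R(u)_{ab}R(u)_{cd}\big]=\tfrac13\,\delta_{ac}\delta_{bd}.
\end{equation}
Moreover, $N^2\coloneqq\max_{x\in\X}\E\,F(\Theta,x)^2$ is positive.
\end{ass}

We set
\[
f=\frac FN,\qquad \K_0(x,x')=\E\big[f(\Theta,x)f(\Theta,x')\big],\qquad \ov\K_0=\K_0(\ov X,\ov X^T),\qquad \Lambda=\log(3mL\ov N)>1 .
\]
Our $N$ is the normalization $N(m)$ of \cite{source}. When $\ov\K_0$ is invertible we write $\kappa=\|\ov\K_0^{-1}\|_\op$, and $\kappa\ge1$ because $\K_0(x,x)\le 1$. If $\rho(x)=|0^m\rangle\langle0^m|$, then \eqref{eq:circuit} is a network in the sense of \cite{GDP,source} with $qL$ layers.

\begin{rem}
Condition \eqref{eq:design} holds for $q=3$, $g_1=(1,0,0)$, $g_2=(0,1,0)$ and $g_3=(1,1,1)/\sqrt3$. Indeed, in the spin-$j$ representation the average of the rotations about $g$ is the projector onto one unit vector. The overlap of the vectors belonging to $g$ and $g'$ is the Legendre polynomial $P_j(g\cdot g')$. Since $P_1(g_1\cdot g_2)=P_2(g_2\cdot g_3)=0$, the average of the block vanishes in spins $1$ and $2$, which is \eqref{eq:design}.
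\end{rem}

\subsection{The neural tangent kernel}\label{sub:ntk}
The network is trained by the gradient flow
\[
\frac{\de\Theta_t}{\de t}=-\eta\,\nabla\mathcal L(\Theta_t),\qquad \mathcal L(\Theta)=\tfrac12\,|f(\Theta,X)-Y|^2,
\]
with learning rate $\eta>0$. The empirical and the analytic neural tangent kernels are
\[
\hat K_\Theta(x,x')=\nabla f(\Theta,x)\cdot\nabla f(\Theta,x'),\qquad K(x,x')=\E\,\hat K_{\Theta_0}(x,x').
\]
We abbreviate $K=K(X,X^T)$ and call $\lm$ its smallest eigenvalue. By the chain rule,
\begin{equation}\label{eq:evol}
\frac{\de}{\de t}f(\Theta_t,x)=-\eta\,\hat K_{\Theta_t}(x,X^T)\big(f(\Theta_t,X)-Y\big).
\end{equation}
Suppose that $\lm>0$. If $\hat K_{\Theta_t}$ is replaced by the analytic kernel, \eqref{eq:evol} is solved by the affine maps
\[
\mathcal T_t(g)=g-K(\ov X,X^T)K^{-1}\big(\id-e^{-\eta tK}\big)\big(g(X)-Y\big),\qquad g\in\R^{\X},\quad t\in[0,\infty].
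\]
We set $f^K_t=\mathcal T_t(f(\Theta_0,\ov X))$, and we let $\mathcal N(\mu_t,\ov\K_t)$ be the image of $\mathcal N(0,\ov\K_0)$ under $\mathcal T_t$. This is the Gaussian process that appears in \cite{source}.

\subsection{The size of $N$}\label{sub:N}
We will see in Section~\ref{sub:pauli} that $N^2\le m/3$. The following lower bounds are proved in Appendix~\ref{app:N}. Napp \cite{napp} obtained a bound of the first kind for random two-qubit gates.

\begin{prop}\label{prop:N}
Assume \ref{A1} and \ref{A2}. Let $|o_k|=1$ for all $k$, and let $\rho(x)$ be a pure product state for some $x$. Then $N^2\ge m\,3^{-L}$. If every two-qubit gate $V$ also satisfies $\|V-\id\|_\op\le L^{-1/2}$, then $N^2\ge3^{-7}m$.
\end{prop}

\subsection{The Wasserstein distance of order 1}
For random vectors $Z,Z'$, the distance $\dW(Z,Z')$ is the supremum of $\E h(Z)-\E h(Z')$ over the $1$-Lipschitz functions $h$. It is convex in each of the two laws, and it is at most $\E|Z-Z'|$ for any coupling. If $A\ge0$ and $B>0$ are matrices, then
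\begin{equation}\label{eq:gauss}
\dW\big(\mathcal N(0,A),\mathcal N(0,B)\big)\le\|A^{1/2}-B^{1/2}\|_\HS\le\|B^{-1}\|_\op^{1/2}\,\|A-B\|_\HS .
\end{equation}
The second inequality holds because $S=A^{1/2}-B^{1/2}$ solves $A^{1/2}S+SB^{1/2}=A-B$.

\section{Some probabilistic tools}\label{sec:tools}

\begin{lem}\label{lem:moments}
Let $p\ge2$.
\begin{enumerate}[\rm(i)]
\item If the $\xi_k$ are independent and centered with $|\xi_k|\le c_k$, then $\|\sum_k\xi_k\|_p\le C\sqrt p\,(\sum_kc_k^2)^{1/2}$.
\item Let $\nu_1,\dots,\nu_m\in\R^3$ be independent and centered, with covariance $\id$ and $|\nu_k|=\sqrt3$. Then $\nu=(\nu_k)_k$ satisfies $\|\nu^TG\nu-\tr G\|_p\le Cp\|G\|_\HS$ for every deterministic matrix $G$.
\item A martingale $(M_j)_{j\le T}$ with increments bounded by $c$ satisfies
\[
\|M_T-M_0\|_p\le C\sqrt p\,\Big\|\sum_j\E\big[(M_j-M_{j-1})^2\,\big|\,\mathcal F_{j-1}\big]\Big\|_{p/2}^{1/2}+Cpc .
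\]
\item Let $(\Phi_j)_{j\le T}$ be a bounded nonnegative submartingale, and let $\mathcal A_j=\sum_{i\le j}(\E[\Phi_i|\mathcal F_{i-1}]-\Phi_{i-1})$. Then $\|\mathcal A_T\|_a\le a\|\Phi_T\|_a$ for every $a\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (i) is Hoeffding's inequality for real variables, and (iii) is \cite[Theorem 4.1]{pinelis}.

In (ii), the diagonal $3\times3$ blocks of $G$ are handled by (i). The remaining sum is four times the average of $\nu_I^TG\nu_{I^c}$ over all subsets $I$ of the indices. Applying (i) first to $\nu_I$ and then to each coordinate of $G\nu_{I^c}$ gives $\|\nu_I^TG\nu_{I^c}\|_p\le C\sqrt p\,\|G\nu_{I^c}\|_p\le Cp\|G\|_\HS$.

Part (iv) is Garsia's lemma \cite{garsia}. It is clear for $a=1$. For $a>1$, convexity and summation by parts give
$\mathcal A_T^a\le a\sum_j(\mathcal A_j^{a-1}-\mathcal A_{j-1}^{a-1})(\mathcal A_T-\mathcal A_{j-1})$.
The first factor is $\mathcal F_{j-1}$-measurable, and $\E[\mathcal A_T-\mathcal A_{j-1}|\mathcal F_{j-1}]\le\E[\Phi_T|\mathcal F_{j-1}]$. Hence $\E\mathcal A_T^a\le a\,\E[\mathcal A_T^{a-1}\Phi_T]$, and H\"older's inequality concludes.
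\end{proof}

The next lemma is a standard application of Stein's method in the semigroup form of \cite{barbour,gotze}. We prove it because we need it for covariances that may be degenerate.

\begin{lem}\label{lem:clt}
Let $\xi_k\in\R^d$ be independent and centered with $|\xi_k|\le b$, and let $S=\sum_k\xi_k$ have covariance $\Sigma$. For every $0<s_0\le1$,
\[
\dW\big(S,\mathcal N(0,\Sigma)\big)\le2bd\log(1/s_0)+2\sqrt{s_0\tr\Sigma}.
\]
\end{lem}

\begin{proof}
All the $\xi_k$ lie in the range of $\Sigma$, so we may assume that $\Sigma$ is invertible. Let $h$ be $1$-Lipschitz, $Z\sim\mathcal N(0,\Sigma)$, and $h_s(y)=\E h(y+\sqrt sZ)$. Two Gaussian integrations by parts give
\begin{equation}\label{eq:third}
\big|\nabla^3h_s(y)[a,z,z]\big|=\frac1s\,\Big|\E\Big[\partial_ah(y+\sqrt sZ)\big((z^T\Sigma^{-1}Z)^2-z^T\Sigma^{-1}z\big)\Big]\Big|\le\frac{2|a|\,z^T\Sigma^{-1}z}{s}.
\end{equation}
Set $\gamma=\sqrt{1-s}$ and $\varphi(s)=\E h_s(\gamma S)$. With $\tilde\xi_k$ an independent copy of $\xi_k$,
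\[
2\varphi'(s)=\sum_k\E\Big[\nabla^2h_s(\gamma S)[\tilde\xi_k,\tilde\xi_k]-\gamma^{-1}\xi_k\cdot\nabla h_s(\gamma S)\Big].
\]
Expand both terms around $\gamma(S-\xi_k)$ and use $\E\xi_k=0$. By \eqref{eq:third}, each expectation differs from $\E\nabla^2h_s(\gamma(S-\xi_k))[\xi_k,\xi_k]$ by at most $2bs^{-1}\E[\xi_k^T\Sigma^{-1}\xi_k]$. Summing over $k$ gives $|\varphi'(s)|\le2bd/s$. We integrate over $[s_0,1]$ and add $|\varphi(s_0)-\varphi(0)|\le2\sqrt{s_0\tr\Sigma}$.
\end{proof}

We will also need to recover the derivative of a random curve from its values.

\begin{lem}\label{lem:diff}
Let $b\ge1$ and let $d\ge2$ be an integer. There is a signed measure $\chi$ on $[0,1]$, of total variation $|\chi|\le2e^2bd^2$, with the following property. Let $(g_\tau)_{\tau\ge0}$ be a smooth random curve in a Euclidean space. Suppose that $|g_\tau|\le H$ and $|\dot g_0|\le H$ almost surely, and that $\E|\partial_\tau^dg_\tau|\le H(bd)^d$ for all $\tau$. Then, for every $p\ge1$,
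\[
\Big\|\dot g_0-\int g_\tau\,\de\chi(\tau)\Big\|_p\le Cbd^2He^{-d/p}.
\]
\end{lem}

\begin{proof}
Let $\tau_0=1/(e^2b)$. By the Markov brothers' inequality, every polynomial $P$ of degree less than $d$ satisfies $|P'(0)|\le2d^2\tau_0^{-1}\max_{[0,\tau_0]}|P|$. The Hahn--Banach and Riesz theorems give a measure $\chi$ on $[0,\tau_0]$ with $|\chi|\le2d^2/\tau_0$ and $\int P\,\de\chi=P'(0)$ for all such $P$. On $[0,\tau_0]$, the curve differs from its Taylor polynomial of degree $d-1$ by at most $H(bd\tau_0)^d/d!\le He^{-d}$ in $L^1$. The random vector in the statement is therefore bounded by $|\chi|He^{-d}$ in $L^1$ and by $(1+|\chi|)H$ in $L^\infty$. The claim follows by interpolation.
\end{proof}

\section{Main results}\label{sec:main}

\begin{thm}[Convergence at initialization, formal statement]\label{thm:init}
Assume \ref{A1} and \ref{A2}, and let $\ov\K_0$ be invertible. Then
\[
\dW\big(f(\Theta_0,\ov X),\mathcal N(0,\ov\K_0)\big)\le C\sqrt\kappa\;\ov N^{3/2}\,\frac\Lambda N .
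\]
\end{thm}
\begin{proof}See Section~\ref{sec:init}.\end{proof}

In the next two theorems, $C_0$ is a constant that depends only on $q$.

\begin{thm}[Convergence of the trained network, formal statement]\label{thm:trained}
Assume \ref{A1} and \ref{A2}. Let $\ov\K_0$ be invertible, and suppose that $N\ge C_0(n\kappa\Lambda^2)^{10}$. Then $\lm\ge4L/\kappa$ and
\[
\sup_{0\le t\le\infty}\dW\big(f(\Theta_t,\ov X),\mathcal N(\mu_t,\ov\K_t)\big)\le C\,\ov N^2\,\frac{(n\kappa\Lambda^2)^{10}}N .
\]
\end{thm}
\begin{proof}See Section~\ref{sub:gp}.\end{proof}

For the training dynamics it is enough that the tangent kernel be invertible on the training set.

\begin{thm}[Lazy training, formal statement]\label{thm:lazy}
Assume \ref{A1} and \ref{A2}, and let $\lm>0$. Set $\zeta=n\Lambda^2\max\{1,L/\lm\}$, and suppose that $N\ge C_0\zeta^{10}$. Then, with probability at least $1-e^{-2\Lambda}$, the following inequalities hold for all $t\ge0$ and all $x,x'\in\X$:
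\begin{align}
\mathcal L(\Theta_t)&\le Cn\Lambda\,e^{-\eta\lm t},\label{eq:lazy1}\\
\max_i|\theta_i(t)-\theta_i(0)|&\le C\zeta^5/\sqrt{LN},\label{eq:lazy2}\\
|\hat K_{\Theta_t}(x,x')-K(x,x')|&\le CL\zeta^8/N,\label{eq:lazy3}\\
|f(\Theta_t,x)-f_t^K(x)|&\le C\zeta^{10}/N.\label{eq:lazy4}
\end{align}
\end{thm}
\begin{proof}See Section~\ref{sub:lazy}.\end{proof}

In the following setting the hypotheses on both $N$ and $\kappa$ can be verified for every connectivity.

\begin{cor}\label{cor:all}
Fix $0<\varepsilon<1$ and $a>0$. Assume \ref{A1} and \ref{A2}, with $|o_k|=1$ and with gates that do not depend on $x$. Suppose that one of the following holds:
\begin{enumerate}[\rm(a)]
\item $L\le(1-\varepsilon)\log_3m$;
\item $L\le m^a$, and every two-qubit gate satisfies $\|V-\id\|_\op\le L^{-1/2}$.
\end{enumerate}
Let $\ov N\le m^{\varepsilon/30}$, and let the $\rho(x)$ be independent products of independent uniformly random pure one-qubit states. Let $m$ be large enough in terms of $\varepsilon$, $a$ and $q$. Then, with probability at least $1-m^{-\varepsilon/2}$ over the states, the following holds for every training set. The loss tends to zero with probability at least $1-m^{-2}$ over the initialization, and
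\[
\sup_{0\le t\le\infty}\dW\big(f(\Theta_t,\ov X),\mathcal N(\mu_t,\ov\K_t)\big)\le m^{-\varepsilon/11}.
\]
\end{cor}
\begin{proof}See Appendix~\ref{app:N}.\end{proof}

\section{Influences and overlaps}\label{sec:overlap}

Assumptions \ref{A1} and \ref{A2} are in force in Sections~\ref{sec:overlap}--\ref{sec:train}.

\subsection{The circuit in the Pauli basis}\label{sub:pauli}
We call \emph{inner} the parameters of the first $L-1$ layers. Let $b_k(\Theta,x)$ be the Bloch vector of qubit $k$ just before $W_L$, and set
\[
r_k=\frac{|o_k|}{\sqrt3}\,b_k,\qquad \nu_k=\sqrt3\,R(u_{L,k})^T\frac{o_k}{|o_k|},
\]
where $o_k/|o_k|$ is any unit vector if $o_k=0$. With $r=(r_k)_k$ and $\nu=(\nu_k)_k$ in $\R^{3m}$,
\begin{equation}\label{eq:Fnur}
F(\Theta,x)=\nu\cdot r(\Theta,x).
\end{equation}
The vector $r$ depends only on the inner parameters. The vector $\nu$ depends only on the others, and it satisfies the hypotheses of Lemma~\ref{lem:moments}(ii). In particular $\E F^2=\E|r|^2$, so $N^2\le m/3$.

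We split the first $L-1$ layers into $T\le mL$ \emph{steps}, ordered layer by layer. Step $j$ acts on one part $I_j$ of the partition of its layer, so $|I_j|\le2$. It applies the blocks on $I_j$ and then the corresponding factor of $V_\ell(x)$.

We represent a state $\rho$ by the vector $v=(\tr\rho P)_P\in\R^{4^m}$, indexed by the Pauli strings. For a set $A$ of qubits, let $\V_A$ be the span of the $3^{|A|}$ strings with support exactly $A$, and let $v_A$ be the component of $v$ in $\V_A$. The purity of a reduced state is at most $1$, so
\begin{equation}\label{eq:purity}
\sum_{S\subseteq A}|v_S|^2\le2^{|A|}.
\end{equation}
The state after step $j$ is $v_j=\U_jv_{j-1}$, where the $\U_j$ are independent random orthogonal matrices.

Let $D_T$ equal $|o_k|^2/3$ on $\V_{\{k\}}$ and zero on all other supports, so that $r$ can be identified with $D_T^{1/2}v_T$. Define
\[
D_{j-1}=\E\big[\U_j^TD_j\,\U_j\big].
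\]
Call a matrix \emph{isotropic} if it is diagonal and constant on each $\V_A$. A block acts on the Pauli coordinates of its qubit as $1\oplus R$. By \eqref{eq:design}, averaging the conjugation by $1\oplus R$ deletes the off-diagonal entries and replaces the three non-identity diagonal entries by their mean. Therefore
\begin{equation}\label{eq:iso}
M\text{ isotropic}\quad\Longrightarrow\quad\E\big[\U_j^TM\,\U_j\big]\text{ isotropic}.
\end{equation}
So $D_j$ acts on $\V_A$ as a number $D_j(A)$. The recursion preserves positivity and the trace, and it does not increase the operator norm. Hence
\begin{equation}\label{eq:trace}
0\le D_j(A)\le\tfrac13,\qquad \sum_A3^{|A|}D_j(A)=\tr D_j\le m .
\end{equation}

\subsection{Bounded influence}

\begin{thm}\label{thm:influence}
For every $0\le j\le T$, every qubit $k$ and the Pauli vector $v$ of every state,
\[
\sum_{A\ni k}D_j(A)\,|v_A|^2\le1 .
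\]
\end{thm}

\begin{proof}
Take two copies of the register. Let $S_k$ be the projector onto the singlet of the two copies of qubit $k$. The $S_k$ commute, and $\sum_{a=1}^3\sigma_a\otimes\sigma_a=\id-4S_k$ on that pair of qubits. Hence
\[
H_j\coloneqq\sum_{P,P'}(D_j)_{PP'}\,P\otimes P'=h_j(S_1,\dots,S_m),\qquad h_j(s)\coloneqq\sum_AD_j(A)\prod_{l\in A}(1-4s_l),
\]
where $s\in\{0,1\}^m$. We claim that flipping one coordinate of $s$ changes $h_j$ by at most $4/3$.

This is clear for $h_T(s)=\frac13\sum_k|o_k|^2(1-4s_k)$. Assume it for $h_j$, and let $G$ be the unitary applied at step $j$. The recursion for $D_j$ reads $H_{j-1}=\E[(G\otimes G)^\dagger H_j(G\otimes G)]$. Write $s=(y,z)$ with $y\in\{0,1\}^{I_j}$, and let $\Pi_y$ be the joint eigenprojectors of the $S_l$ with $l\in I_j$. Taking the normalized trace of the recursion over an eigenspace gives
\[
h_{j-1}(y,z)=\sum_{y'}\mathsf P(y,y')\,h_j(y',z),\qquad
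\mathsf P(y,y')=\frac{\E\tr\big[\Pi_y(G\otimes G)^\dagger\,\Pi_{y'}(G\otimes G)\big]}{\tr\Pi_y}.
\]
The matrix $\mathsf P$ is stochastic, so flipping a coordinate of $z$ changes $h_{j-1}$ by at most $4/3$.

The operator $G\otimes G$ commutes with the exchange of the two copies of $I_j$, which equals $\prod_{l\in I_j}(\id-2S_l)$. Hence $\mathsf P(y,y')=0$ unless $y$ and $y'$ have the same parity. Now let $y$ and $\tilde y$ differ in one coordinate. Then
\[
h_{j-1}(y,z)-h_{j-1}(\tilde y,z)=\sum_{y',\tilde y'}\mathsf P(y,y')\,\mathsf P(\tilde y,\tilde y')\,\big(h_j(y',z)-h_j(\tilde y',z)\big),
\]
and only pairs $y',\tilde y'$ of opposite parity contribute. Since $|I_j|\le2$, any two such strings differ in exactly one coordinate. This proves the claim.

The part of $h_j$ that comes from the sets containing $k$ is
\[
\sum_{A\ni k}D_j(A)\prod_{l\in A}(1-4s_l)=\frac{1-4s_k}4\,\Big(h_j(s)\big|_{s_k=0}-h_j(s)\big|_{s_k=1}\Big),
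\]
and its absolute value is at most $1$. The expectation of the corresponding operator in $\rho\otimes\rho$ is the sum in the statement.
\end{proof}

Let $I$ be a set of one or two qubits. For $A\subseteq I^c$ we define the \emph{sector}
\[
\W_A=\bigoplus_{\emptyset\ne S\subseteq I}\V_{A\cup S},
\]
and we write $v^A$ for the component of $v$ in $\W_A$. Every unitary on $I$ preserves each sector and acts trivially on the orthogonal complement of all the sectors.

\begin{cor}\label{cor:sector}
For every $j$ and every state,
\[
\sum_{A\subseteq I^c}|v^A|^2\max_{\emptyset\ne S\subseteq I}D_j(A\cup S)\le10 .
\]
\end{cor}

\begin{proof}
Apply a Haar random unitary on $I$ to the state, and call the result $\tilde v$. This spreads $|v^A|^2$ evenly over the non-identity strings on $I$, so that
\[
\E|\tilde v_{A\cup S}|^2=\frac{3^{|S|}}{4^{|I|}-1}\,|v^A|^2\ge\frac15\,|v^A|^2 .
\]
Theorem~\ref{thm:influence}, summed over $k\in I$, gives $\sum_{A,S}D_j(A\cup S)|\tilde v_{A\cup S}|^2\le2$. We conclude by taking the expectation.
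\end{proof}

\subsection{Concentration of overlaps}
We call a random pair $(\Theta,\Theta')$ \emph{admissible} if both vectors are uniformly distributed and the pairs formed by their restrictions to the individual blocks are independent. Within one block, the two restrictions may be coupled in any way.

\begin{thm}\label{thm:overlap}
Let $(\Theta,\Theta')$ be admissible and let $x,x'\in\X$. Let $Q=\bigoplus_kQ_k$, where the $Q_k$ are deterministic $3\times3$ matrices with $\|Q_k\|_\op\le1$. Then the overlap $Z=r(\Theta,x)^TQ\,r(\Theta',x')$ satisfies, for every $p\ge2$,
\[
\|Z-\E Z\|_p\le Cp\Lambda\,(N+p\Lambda).
\]
Moreover, $\|r(\Theta,x)\|_p\le C(N+p\Lambda)$.
\end{thm}

\begin{proof}
Primed objects refer to $(\Theta',x')$. Let $\mathcal F_j$ be generated by both copies of the parameters of the first $j$ steps.

\emph{Step 1: the martingale.} Define
\[
B_T=D_T^{1/2}QD_T^{1/2},\qquad B_{j-1}=\E\big[\U_j^TB_j\,\U_j'\big],\qquad M_j=v_j^TB_jv_j' .
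\]
Then $M$ is a martingale with $M_0=\E Z$ and $M_T=Z$.

Each $B_j$ preserves every $\V_A$. This follows by backward induction. A step does not change the support outside $I_j$. An entry of $\U_j^TB_j\U_j'$ between two supports that differ at a qubit of $I_j$ is linear in exactly one of the two rotations on that qubit and does not depend on the other, so its mean is zero.

The matrix $\left(\begin{smallmatrix}D_j&B_j\\B_j^T&D_j'\end{smallmatrix}\right)$ is positive semidefinite for $j=T$, and the recursion preserves this property. Hence the norm of $B_j$ on $\V_A$ is at most $\max\{D_j(A),D_j'(A)\}$.

Fix $j$ and use the sectors of $I=I_j$. In Steps 1--4 we abbreviate $v=v_{j-1}$ and $v'=v_{j-1}'$, and $\E_*$ denotes the expectation given $\mathcal F_{j-1}$. Set
\[
\tilde D=\U_j^TD_j\,\U_j,\qquad \tilde B=\U_j^TB_j\,\U_j',\qquad \delta D=\tilde D-D_{j-1},\qquad \delta B=\tilde B-B_{j-1}.
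\]
All these matrices preserve the sectors, and $\delta B$ vanishes on their orthogonal complement. Thus
\begin{equation}\label{eq:incr}
M_j-M_{j-1}=\sum_{A\subseteq I^c}(v^A)^T\,\delta B\,v'^A .
\end{equation}
Let $\pi_A$ be the largest of the numbers $D_j(A\cup S)$ and $D_j'(A\cup S)$ with $\emptyset\ne S\subseteq I$. On $\W_A$, the matrices $\tilde D$ and $\tilde B$ and their means have norm at most $\pi_A$. Corollary~\ref{cor:sector} applies to both $D_j$ and $D'_j$ and to every state, so
\begin{equation}\label{eq:twenty}
\sum_A\pi_A|v^A|^2\le20,\qquad\sum_A\pi_A|v'^A|^2\le20 .
\end{equation}
In particular $|M_j-M_{j-1}|\le40$.

\emph{Step 2: sectors with small $\pi_A$.} By \eqref{eq:purity} we have $|v^A||v'^A|\le2^{|A|+2}$, and by \eqref{eq:trace} we have $\sum_A3^{|A|}\pi_A\le m$. Let $w$ and $J$ be positive integers. Distinguishing $|A|>w$ from $|A|\le w$, we see that the sectors with $\pi_A\le2^{-J}$ contribute to \eqref{eq:incr} at most
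\[
8\sum_{A:\,\pi_A\le2^{-J}}2^{|A|}\pi_A\le8m\,(2/3)^w+8\cdot2^{-J}(3m)^w .
\]
We choose $w\le C\Lambda$ and then $J\le C\Lambda^2$ so that this is at most $1/(mL)$. For every other sector there is a unique scale $\beta_A\in\mathcal B\coloneqq\{1,2^{-1},\dots,2^{-J}\}$ with $\beta_A/2<\pi_A\le\beta_A$.

\emph{Step 3: a convex potential.} Define
\[
\Phi_j=\sum_{\beta\in\mathcal B}\Big(\big|(D_j+\beta)^{-1/2}B_jv_j'\big|^2+\big|(D_j+\beta)^{-1/2}D_jv_j\big|^2\Big).
\]
By orthogonality of $\U_j$, the two terms equal $|(\tilde D+\beta)^{-1/2}\tilde Bv'|^2$ and $|(\tilde D+\beta)^{-1/2}\tilde Dv|^2$.

We use the identity behind the operator Schwarz inequality of Lieb and Ruskai \cite{liebruskai}. Set
\[
\Xi_\beta=(D_{j-1}+\beta)^{-1}B_{j-1},\qquad \Gamma_\beta=\tilde B-(\tilde D+\beta)\,\Xi_\beta=\delta B-\delta D\,\Xi_\beta .
\]
Expanding the right-hand side shows that
\[
\E\big[\tilde B^T(\tilde D+\beta)^{-1}\tilde B\big]-B_{j-1}^T(D_{j-1}+\beta)^{-1}B_{j-1}=\E\big[\Gamma_\beta^T(\tilde D+\beta)^{-1}\Gamma_\beta\big].
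\]
The same identity holds with $D$ in place of $B$, and $\Gamma_\beta$ then becomes $\Gamma^0_\beta=\delta D\;\beta(D_{j-1}+\beta)^{-1}$. So $\Phi$ is a submartingale, and its conditional increment is a sum of nonnegative terms indexed by the scales and the sectors. We keep only the sectors with $\pi_A>2^{-J}$, each at its own scale:
\begin{equation}\label{eq:drift}
\E_*\Phi_j-\Phi_{j-1}\ge\sum_A\gamma_A,\qquad
\gamma_A\coloneqq\E_*\big|(\tilde D+\beta_A)^{-1/2}\Gamma_{\beta_A}v'^A\big|^2+\E_*\big|(\tilde D+\beta_A)^{-1/2}\Gamma^0_{\beta_A}v^A\big|^2 .
\end{equation}

\emph{Step 4: the potential controls the variance.} Fix one of these sectors and let $\beta=\beta_A$. On $\W_A$ we have $\tilde D+\beta\le2\beta$, so
\[
\E_*|\Gamma_\beta v'^A|^2\le2\beta\gamma_A,\qquad\E_*|\Gamma_\beta^0v^A|^2\le2\beta\gamma_A .
\]
The matrix $\E(\delta D)^2=\E[\U_j^TD_j^2\,\U_j]-D_{j-1}^2$ is diagonal by \eqref{eq:iso}. The matrix $\beta(D_{j-1}+\beta)^{-1}$ is also diagonal, with entries at least $1/2$ on $\W_A$. The second inequality therefore gives $\E_*|\delta D\,v^A|^2\le8\beta\gamma_A$. Now
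\[
(v^A)^T\delta B\,v'^A=(v^A)^T\Gamma_\beta v'^A+(\delta D\,v^A)^T\,\Xi_\beta v'^A,
\]
and $\Xi_\beta$ has norm at most $1$ on $\W_A$. The conditional $L^2$ norm of this term is thus at most
$\sqrt{8\beta_A\gamma_A}\,(|v^A|+|v'^A|)$.
We sum over the sectors by the Cauchy--Schwarz inequality, using $\beta_A\le2\pi_A$, \eqref{eq:twenty} and \eqref{eq:drift}. Together with Step 2, this gives
\begin{equation}\label{eq:var}
\E_*(M_j-M_{j-1})^2\le C\big(\E_*\Phi_j-\Phi_{j-1}\big)+\frac2{(mL)^2}.
\end{equation}

\emph{Step 5: conclusion.} Let $y=\max_x\|r(\Theta,x)\|_p$. The definition of $B_T$ gives $\Phi_T\le(J+1)(|r|^2+|r'|^2)$, so $\|\Phi_T\|_{p/2}\le C\Lambda^2y^2$. By \eqref{eq:var} and Lemma~\ref{lem:moments}(iv), the sum of the conditional variances has $L^{p/2}$ norm at most $Cp\Lambda^2y^2+2$. Lemma~\ref{lem:moments}(iii) then gives
\[
\|Z-\E Z\|_p\le Cp\,(\Lambda y+1).
\]
For $Z=|r(\Theta,x)|^2$ this implies $y^2\le N^2+Cp(\Lambda y+1)$. Hence $y\le C(N+p\Lambda)$, and both claims follow.
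\end{proof}

\section{Convergence at initialization}\label{sec:init}

\begin{proof}[Proof of Theorem~\ref{thm:init}]
The distance is always at most $2\sqrt{\ov N}$, so we may assume that $N\ge\Lambda$. Condition on the inner parameters. By \eqref{eq:Fnur}, $f(\Theta,\ov X)$ is then the sum of the independent centered vectors $\xi_k=N^{-1}(\nu_k\cdot r_k(\Theta,x))_{x\in\X}$. They satisfy $|\xi_k|\le\sqrt{\ov N}/N$, and their sum has covariance
\[
\Sigma(x,x')=N^{-2}\,r(\Theta,x)\cdot r(\Theta,x').
\]
We have $\E\Sigma=\ov\K_0$, and Theorem~\ref{thm:overlap} with $p=2$ gives $\E\|\Sigma-\ov\K_0\|_\HS\le C\ov N\Lambda/N$. Apply Lemma~\ref{lem:clt} with $s_0=N^{-2}$, then \eqref{eq:gauss}, and average over the inner parameters. We obtain
\[
\dW\big(f(\Theta,\ov X),\mathcal N(0,\ov\K_0)\big)\le\frac{4\ov N^{3/2}\log N}N+\frac{2\sqrt{\ov N}}N+C\sqrt\kappa\,\frac{\ov N\Lambda}N .
\]
Since $\log N\le\Lambda$ and $\kappa\ge1$, the theorem follows.
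\end{proof}

\section{Convergence of the trained network}\label{sec:train}

\subsection{The Fourier spectrum}
The functions $r$ and $F$ are linear combinations of the modes $e^{2i\omega\cdot\Theta}$ with $\omega\in\{0,\pm1\}^{qLm}$. The \emph{degree} of a mode is the number of nonzero entries of $\omega$. If $\Delta$ is the Laplacian in $\Theta$, then $-\Delta$ multiplies each mode by four times its degree. For any combination $g$ of these modes,
\begin{equation}\label{eq:shift}
\sup|\partial_ig|\le2\sup|g|,
\end{equation}
because $\partial_ig$ is the difference of the translates of $g$ by $\pm\pi/4$ in $\theta_i$.

\begin{lem}\label{lem:fourier}
Let $x,x'\in\X$ and $r=r(\Theta,x)$.
\begin{enumerate}[\rm(i)]
\item $\E(\partial_iF(\Theta,x))^2\le4$ for every parameter $\theta_i$.
\item $K(\ov X,\ov X^T)\ge4L\,\ov\K_0$.
\item $\|(-\Delta)^\alpha r\|_2\le C\sqrt{mL}\,(CLd)^\alpha$ for every integer $d\ge1$ and every real $0\le\alpha\le d$.
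\item If $N\ge1$, then $\|\Delta r\|_2\le CL\Lambda N$ and $|K(x,x')|\le CL\Lambda$.
\end{enumerate}
\end{lem}

\begin{proof}
Before each layer $\ell<L$, insert the sum of the projectors onto the spaces $\V_{A_\ell}$. This writes $r$ as a sum of terms indexed by $(A_1,\dots,A_{L-1})$. Such a term is linear in each $R(u_{\ell,k})$ with $k\in A_\ell$, and it does not depend on the other blocks. Since $\E R(u)=0$, every mode of the term has nonzero frequency on exactly these blocks. Different terms therefore have no mode in common.

Let $j$ be the number of steps before layer $\ell$. The terms with $A_\ell=A$ have total mean square
\begin{equation}\label{eq:mass}
D_j(A)\,\E|(v_j)_A|^2\le2^{|A|}D_j(A).
\end{equation}

(i) If $\theta_i$ belongs to $u_{\ell,k}$ with $\ell<L$, only the terms with $k\in A_\ell$ depend on it. By \eqref{eq:mass} and Theorem~\ref{thm:influence}, $\E(\partial_iF)^2=\E|\partial_ir|^2\le4$. If $\ell=L$, then $|\partial_iF|\le2$.

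(ii) A term vanishes unless every $A_\ell$ is nonempty, and $\nu$ is centered. So every mode of a linear combination of the functions $f(\cdot,x)$ has degree at least $L$. Parseval's identity gives the claim.

(iii) A mode of degree larger than $qLw$ has $|A_\ell|>w$ for some $\ell$. By \eqref{eq:mass} and \eqref{eq:trace}, these modes have total mean square at most $mL(2/3)^w$. Also $\E|r|^2\le m$. Hence
\begin{equation}\label{eq:tail}
\|(-\Delta)^\alpha r\|_2^2\le mL\sum_{w\ge0}\big(4qL(w+1)\big)^{2\alpha}(2/3)^w .
\end{equation}
The claim follows from $(w+1)^{2\alpha}\le(10d)^{2\alpha}e^{(w+1)/5}$.

(iv) Let $\alpha\in\{1/2,1\}$. For a suitable integer $w_0\le C\Lambda$, the terms of \eqref{eq:tail} with $w\ge w_0$ add up to at most $CL^{2\alpha}$. The modes of degree at most $qLw_0$ contribute at most $(4qLw_0)^{2\alpha}N^2$. So $\|(-\Delta)^\alpha r\|_2\le C(L\Lambda)^\alpha N$. Since $|\partial_i\nu_k|\le2\sqrt3$,
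\[
N^2K(x,x)\le\|(-\Delta)^{1/2}r\|_2^2+12q\,\|r\|_2^2\le CL\Lambda N^2 .
\]
The off-diagonal entries are bounded by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{The neural tangent kernel at initialization}

\begin{prop}\label{prop:ntk}
Let $p\ge2$ satisfy $(p\Lambda)^5\le N$, and let $\Theta$ be uniform. Then, for all $x,x'\in\X$ and all $i$,
\begin{align}
\|\hat K_\Theta(x,x')-K(x,x')\|_p&\le CL\,(p\Lambda)^4/N,\label{eq:p1}\\
\|\Delta f(\Theta,x)\|_p&\le C\sqrt p\,L\Lambda,\label{eq:p2}\\
\|\partial_if(\Theta,x)\|_p&\le C(p\Lambda)^2\sqrt{L/N},\label{eq:p3}\\
\|f(\Theta,x)\|_p&\le C\sqrt p.\label{eq:p4}
\end{align}
\end{prop}

\begin{proof}
Write $r=r(\cdot,x)$ and $r'=r(\cdot,x')$. By Theorem~\ref{thm:overlap}, $\|r\|_p\le CN$, and every overlap lies within $Cp\Lambda N$ of its mean in $L^p$. Lemma~\ref{lem:moments}(i), applied to \eqref{eq:Fnur} given the inner parameters, proves \eqref{eq:p4}.

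\emph{Step 1: derivatives as averages.} Consider the three curves $e^{\tau\Delta}r$, $\Sigma_\tau$ and $\tr\Sigma_\tau$, where
\[
\Sigma_\tau=e^{\tau\Delta}(rr'^T)-(e^{\tau\Delta}r)(e^{\tau\Delta}r')^T .
\]
Their derivatives at $\tau=0$ are $\Delta r$, $2G$ and $2\tr G$, with
\[
G=\sum_i\partial_ir\,(\partial_ir')^T .
\]
By \eqref{eq:shift}, the curves and these derivatives are bounded by $e^{C\Lambda}$. The Leibniz rule gives
\[
\Delta^d(rr'^T)=\sum_{a+b+c=d}\frac{d!\,2^c}{a!\,b!\,c!}\sum_{i_1,\dots,i_c}(\partial_{i_1}\cdots\partial_{i_c}\Delta^ar)\,(\partial_{i_1}\cdots\partial_{i_c}\Delta^br')^T .
\]
By the Cauchy--Schwarz inequality and Parseval's identity, the inner sum has $L^1$ norm at most
$\|(-\Delta)^{a+c/2}r\|_2\,\|(-\Delta)^{b+c/2}r'\|_2$.
Lemma~\ref{lem:fourier}(iii) then yields $\|\Delta^d(rr'^T)\|_1\le CmL\,(CLd)^d$. The $d$-th derivative of the second term of $\Sigma_\tau$ is bounded in the same way, and $e^{\tau\Delta}$ is a contraction on $L^1$ and $L^2$.

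All three curves therefore satisfy the hypotheses of Lemma~\ref{lem:diff} with $b=CL$ and $H=e^{C\Lambda}$, for every $d\ge2$. We choose $d\le Cp\Lambda$ so that $He^{-d/p}\le1$. We obtain a measure $\chi$ with
\begin{equation}\label{eq:chi}
|\chi|\le CL(p\Lambda)^2,\qquad\Big\|\dot g_0-\int g_\tau\,\de\chi(\tau)\Big\|_p\le CL(p\Lambda)^2
\end{equation}
for each of the three curves $g$.

\emph{Step 2: averages as overlaps.} Let $\Theta^a=\Theta+\sqrt{2\tau}\,Z^a$ for $a=1,\dots,4$, where the $Z^a$ are independent standard Gaussian vectors. Every pair $(\Theta^a,\Theta^b)$ is admissible. Set $r^a=r(\Theta^a)$ and $r'^a=r'(\Theta^a)$. Then
\[
\Sigma_\tau=\tfrac12\,\E\big[(r^1-r^2)(r'^1-r'^2)^T\,\big|\,\Theta\big].
\]
Taking the trace gives $\|\tr\Sigma_\tau-\E\tr\Sigma_\tau\|_p\le Cp\Lambda N$. Furthermore,
\[
\|\Sigma_\tau\|_\HS^2=\tfrac14\,\E[WW'\,|\,\Theta],\qquad W=(r^1-r^2)\cdot(r^3-r^4),\quad W'=(r'^1-r'^2)\cdot(r'^3-r'^4).
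\]
Each of $W$ and $W'$ is a signed sum of four overlaps, and has mean zero by symmetry. Hence $\|\Sigma_\tau\|_p\le\frac12(\|W\|_p\|W'\|_p)^{1/2}\le Cp\Lambda N$. With \eqref{eq:chi} we conclude that
\begin{equation}\label{eq:G}
\|G\|_p+\|\tr G-\E\tr G\|_p\le CL(p\Lambda)^3N .
\end{equation}

Next, let $\tilde r=\int e^{\tau\Delta}r\,\de\chi(\tau)$. The product $(e^{\tau\Delta}r)\cdot(e^{\tau'\Delta}r)$ is the conditional expectation of the overlap between $r(\Theta+\sqrt{2\tau}Z^1)$ and $r(\Theta+\sqrt{2\tau'}Z^2)$. So $|\tilde r|^2$ lies within $C|\chi|^2p\Lambda N$ of its mean in $L^p$, and $\|\tilde r\|_p\le\|\tilde r\|_2+C|\chi|\sqrt{p\Lambda N}$. By \eqref{eq:chi}, Lemma~\ref{lem:fourier}(iv) and the hypothesis on $p$,
\begin{equation}\label{eq:Dr}
\|\Delta r\|_p\le CL\Lambda N+CL(p\Lambda)^{5/2}\sqrt N\le CL\Lambda N .
\end{equation}

\emph{Step 3: the last layer.} Let $\hat Q_k=\sum_i\partial_i\nu_k(\partial_i\nu_k)^T$, so that $\|\hat Q_k\|_\op\le12q$. By \eqref{eq:Fnur},
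\[
N^2\hat K_\Theta(x,x')=\nu^TG\nu+\sum_kr_k^T\hat Q_kr_k' .
\]
Apply Lemma~\ref{lem:moments}(i) and (ii) given the inner parameters. The right-hand side lies within $Cp\|G\|_p+C\sqrt p\,\|r\|_p$ of
\[
\tr G+\sum_kr_k^T(\E\hat Q_k)\,r_k'
\]
in $L^p$. The first of these two terms is controlled by \eqref{eq:G}, and the second is $12q$ times an overlap. This proves \eqref{eq:p1}.

Given the inner parameters, $\Delta F=\sum_k(\nu_k\cdot\Delta r_k+\Delta\nu_k\cdot r_k)$ is a sum of independent centered terms. So $\|\Delta F\|_p\le C\sqrt p\,(\|\Delta r\|_p+\|r\|_p)$, and \eqref{eq:Dr} gives \eqref{eq:p2}.

Finally, take $x'=x$, so that $|\partial_ir|^2\le\|G\|_\op\le\|G\|_\HS$. For an inner parameter, $\|\partial_iF\|_p\le C\sqrt p\,\|G\|_p^{1/2}$. For the other parameters $|\partial_iF|\le2$. This proves \eqref{eq:p3}.
\end{proof}

\subsection{Quantitative lazy training}\label{sub:lazy}
Proposition~\ref{prop:ntk} says that the parameters with an atypical kernel occupy a very small volume. We now show that, until it reaches such parameters, the flow cannot compress volume enough to reach them with appreciable probability. The factor $\sqrt p$ in \eqref{eq:p2} is what makes this work.

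\begin{proof}[Proof of Theorem~\ref{thm:lazy}]
We rescale time so that $\eta=1$. Write $\lambda=\lm$ and $\kappa_K=\max\{1,L/\lambda\}$, and set
\[
p=C_1n^2\kappa_K^2\Lambda^3,\qquad\text{so that}\qquad p\Lambda=C_1\zeta^2 .
\]
The constant $C_1\ge4$ will be chosen in Step 3, and until then the constants $C$ do not depend on it. Let $\epsilon_1,\epsilon_2,\epsilon_3$ be $e$ times the right-hand sides of \eqref{eq:p1}, \eqref{eq:p2} and \eqref{eq:p3}, with their constants taken at least $1$. We take $C_0$ so large in terms of $C_1$ that $N\ge C_0\zeta^{10}$ implies
\begin{equation}\label{eq:small}
(p\Lambda)^5\le N,\qquad\epsilon_1\le L,\qquad n\epsilon_1\le\lambda/4 .
\end{equation}

\emph{Step 1: the initialization.} Define
\[
\Psi(\Theta)=\max_{x,x',i}\max\bigg\{\frac{|\hat K_\Theta(x,x')-K(x,x')|}{\epsilon_1},\ \frac{|\Delta f(\Theta,x)|}{\epsilon_2},\ \frac{|\partial_if(\Theta,x)|}{\epsilon_3}\bigg\}.
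\]
Markov's inequality and a union bound give
\begin{equation}\label{eq:bad}
\P\big(\Psi(\Theta_0)>1\big)\le e^{C\Lambda-p}.
\end{equation}
The function $\Psi$ is Lipschitz with constant $e^{C\Lambda}$. Indeed, $|f|\le m$, its derivatives are bounded by \eqref{eq:shift}, and the three thresholds are at least $1/m$.

Let $E_t=f(\Theta_t,X)-Y$. By \eqref{eq:p4} with exponent $4\Lambda$, there is a number $R\le C\sqrt{n\Lambda}$ with
\begin{equation}\label{eq:R}
\P(|E_0|>R)\le ne^{-4\Lambda}\le e^{-3\Lambda}.
\end{equation}

\emph{Step 2: the flow before it exits.} Let $t_*=\inf\{t:\Psi(\Theta_t)\ge2\}$, and suppose that $|E_0|\le R$. For $t<t_*$, \eqref{eq:small} and Lemma~\ref{lem:fourier}(iv) give
\[
\hat K_{\Theta_t}(X,X^T)\ge\frac\lambda2\,\id,\qquad\tr\hat K_{\Theta_t}(X,X^T)\le CnL\Lambda .
\]
By \eqref{eq:evol},
\begin{equation}\label{eq:decay}
|E_t|\le Re^{-\lambda t/2},\qquad|\dot\Theta_t|\le C\sqrt{nL\Lambda}\;Re^{-\lambda t/2}.
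\end{equation}
So, for $t<t_*$, the function $t\mapsto\Psi(\Theta_t)$ varies at speed at most $He^{-\lambda t/2}$, with $H=e^{C\Lambda}$. We may take $H\ge\lambda$.

Let $\mathcal E$ be the event that $|E_0|\le R$, $\Psi(\Theta_0)\le1$ and $t_*<\infty$. On $\mathcal E$, let $t_0$ be the last time before $t_*$ at which $\Psi(\Theta_t)=1$. Since $\Psi$ rises by $1$ between $t_0$ and $t_*$,
\[
1\le H(t_*-t_0),\qquad1\le\frac{2H}\lambda\,e^{-\lambda t_0/2}.
\]
We have $1/\lambda\le\kappa_K\le N\le m$. Therefore $t_0+1/H\le t_1$ for a deterministic time $t_1\le C\Lambda/\lambda$. On $\mathcal E$, every time in the interval $(t_0,t_0+1/H)$ satisfies $t<t_*$ and $\Psi(\Theta_t)>1$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\P(\mathcal E)\le H\int_0^{t_1}\P\big(|E_0|\le R,\ t<t_*,\ \Psi(\Theta_t)>1\big)\,\de t .
\end{equation}

\emph{Step 3: the compression of volume.} The map $\Theta_0\mapsto\Theta_t$ is a diffeomorphism of the torus. By Liouville's formula its Jacobian is
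\[
\mathcal J_t=\exp\Big(-\int_0^t\Delta\mathcal L(\Theta_s)\,\de s\Big),\qquad
\Delta\mathcal L(\Theta_s)=\tr\hat K_{\Theta_s}(X,X^T)+E_s\cdot\Delta f(\Theta_s,X).
\]
Suppose that $|E_0|\le R$, $t<t_*$ and $t\le t_1$. Then \eqref{eq:decay} gives
\[
-\log\mathcal J_t\le CnL\Lambda\,t_1+\frac{4\sqrt n\,\epsilon_2R}\lambda\le Cn\kappa_K\Lambda^2+Cn\kappa_K\Lambda^{3/2}\sqrt p\le\frac{Cp}{\sqrt{C_1}} .
\]
For large $C_1$ this is at most $p/2$. By the change of variables formula, the integrand in \eqref{eq:fubini} is then at most
\[
e^{p/2}\,\E\big[\mathcal J_t\,\mathbf 1_{\{\Psi(\Theta_t)>1\}}\big]=e^{p/2}\,\P\big(\Psi(\Theta_0)>1\big).
\]
With \eqref{eq:bad} we get $\P(\mathcal E)\le e^{C\Lambda-p/2}$. Since $p\ge C_1\Lambda$, we can fix $C_1$ so that both this probability and the one in \eqref{eq:bad} are at most $e^{-3\Lambda}$. By \eqref{eq:R}, with probability at least $1-3e^{-3\Lambda}\ge1-e^{-2\Lambda}$ we have $|E_0|\le R$ and $t_*=\infty$.

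\emph{Step 4: the four inequalities.} We work on this event. Inequality \eqref{eq:lazy1} follows from \eqref{eq:decay}, and \eqref{eq:lazy3} follows from $\Psi(\Theta_t)<2$. Since $|\dot\theta_i|\le2\sqrt n\,\epsilon_3|E_t|$, each parameter moves by at most $4\sqrt n\,\epsilon_3R/\lambda$, which gives \eqref{eq:lazy2}.

For \eqref{eq:lazy4}, let $\bar E_t=e^{-tK}E_0$, so that $\frac{\de}{\de t}f_t^K(x)=-K(x,X^T)\bar E_t$. Duhamel's formula gives
\[
E_t-\bar E_t=-\int_0^te^{-(t-s)K}\big(\hat K_{\Theta_s}(X,X^T)-K\big)E_s\,\de s,
\qquad\text{hence}\qquad
\int_0^\infty|E_t-\bar E_t|\,\de t\le\frac{4n\epsilon_1R}{\lambda^2}.
\]
Comparing with \eqref{eq:evol} and using Lemma~\ref{lem:fourier}(iv), we obtain
\[
|f(\Theta_t,x)-f_t^K(x)|\le2\sqrt n\,\epsilon_1\frac{2R}\lambda+C\sqrt n\,L\Lambda\,\frac{4n\epsilon_1R}{\lambda^2}
\le C\zeta^2\,\frac{\epsilon_1}L\le C\,\frac{\zeta^{10}}N .\qedhere
\]
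\end{proof}

\subsection{The closeness between the trained network and a Gaussian process}\label{sub:gp}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
Lemma~\ref{lem:fourier}(ii) gives $\lm\ge4L/\kappa$. Hence $\zeta\le n\kappa\Lambda^2$, and Theorem~\ref{thm:lazy} applies. Let $t<\infty$.

By Lemma~\ref{lem:fourier}(iv), the map $\mathcal T_t$ is Lipschitz with constant at most $C\sqrt{n\ov N}\,\kappa\Lambda$. Theorem~\ref{thm:init} therefore gives
\[
\dW\big(f_t^K,\mathcal N(\mu_t,\ov\K_t)\big)\le C\,\ov N^2\sqrt n\,\kappa^{3/2}\Lambda^2/N .
\]
For every initialization we have $|f|\le m$, and hence $|f(\Theta_t,x)-f_t^K(x)|\le Cmn\kappa\Lambda$. Inequality \eqref{eq:lazy4} fails with probability at most $m^{-2}$, and $N\le m$. Thus
\[
\dW\big(f(\Theta_t,\ov X),f_t^K\big)\le\E\big|f(\Theta_t,\ov X)-f_t^K\big|\le C\sqrt{\ov N}\,(n\kappa\Lambda^2)^{10}/N .
\]
The triangle inequality proves the claim for finite $t$.

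The loss is real analytic on a compact torus, so every trajectory has a limit $\Theta_\infty$ by the theorem of {\L}ojasiewicz \cite{loja}. The case $t=\infty$ follows by bounded convergence.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have considered networks in which layers of two-qubit gates alternate with trainable one-qubit $2$-designs. For a bounded and well-conditioned set of inputs, a polylogarithmic variance at initialization already implies that gradient flow fits the data and that the trained network is close to a Gaussian process. Under this condition the light cones play no role, and poor local minima trap only a small fraction of the initializations. The law of the trained network is determined, up to the error of Theorem~\ref{thm:trained}, by the two kernels $\K_0$ and $K$. Any computational advantage of such a network must therefore already be present in these second moments of the untrained circuit.

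Several questions remain open.
\begin{itemize}
\item Euler rotations with uniform angles are not exact $2$-designs, and the proof of Theorem~\ref{thm:influence} does not apply to them. Is the influence of a parameter still bounded in that case?
\item Appendix~\ref{app:counter} shows that $N$ must diverge in any theorem valid for all our architectures. We do not know whether the powers of $\log(mL)$ are necessary, and we have not optimized the power of $n$.
\item We have treated exact gradient flow on a finite input space. Discrete steps, measurement noise and infinite input spaces are treated in \cite{GDP} for small light cones, and it is natural to ask for the same results without that condition.
\end{itemize}

\appendix

\section{The normalization and the covariance at initialization}\label{app:N}

\begin{proof}[Proof of Proposition~\ref{prop:N}]
For a two-qubit gate $V$, define
\[
\ep(V)=\frac16\sum_{|P|=1}\ \sum_{|P'|=2}\Big(\frac14\tr\big[P'\,V^\dagger PV\big]\Big)^2,
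\]
where $|P|$ is the size of the support. This is a multiple of the entangling power of \cite{zanardi}. It does not change when $V$ is multiplied by one-qubit gates, and neither does the recursion for $D_j$. So we may put $V$ in the canonical form $\exp(i\sum_a\alpha_a\,\sigma_a\otimes\sigma_a)$ of \cite{kraus}. Then
\[
V^\dagger(\sigma_1\otimes\id)V=\cos2\alpha_2\cos2\alpha_3\;\sigma_1\otimes\id+\sin2\alpha_2\sin2\alpha_3\;\id\otimes\sigma_1+(\text{strings of support size }2).
\]
The same formula holds after permuting the axes or exchanging the qubits. With $c_a=\cos^22\alpha_a$ we get
\[
1-\ep(V)=\frac13\sum_{a<b}\big(c_ac_b+(1-c_a)(1-c_b)\big)\ge\frac13 .
\]
Indeed, the sum is the expected number of agreeing pairs among three independent bits, and at least one pair always agrees.

Discard the nonnegative contribution of $D_j(I_j)$ to the recursion. We see that a step with a two-qubit gate $V$ satisfies
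\[
\sum_{k\in I_j}D_{j-1}(\{k\})\ge(1-\ep(V))\sum_{k\in I_j}D_j(\{k\}).
\]
The other weights $D_j(\{k\})$ do not change, and a one-qubit step changes none of them. Let $\epsilon_\ell$ be the largest value of $\ep$ in layer $\ell$. A pure product state has $|v_A|=1$ for every $A$, so
\[
N^2\ge\sum_AD_0(A)\ge\sum_kD_0(\{k\})\ge\frac m3\prod_{\ell<L}(1-\epsilon_\ell)\ge m\,3^{-L}.
\]

If $\|V-\id\|_\op\le L^{-1/2}$, then $\|V^\dagger PV-P\|_\op\le2L^{-1/2}$, and so $\ep(V)\le4/L$. Since $1-\epsilon\ge3^{-3\epsilon/2}$ on $[0,2/3]$, the product is then at least $3^{-6}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
The matrix $D_0$ does not depend on $x$, and $N^2=\sum_AD_0(A)$ for all pure product inputs. By Proposition~\ref{prop:N}, $N\ge m^{\varepsilon/2}$ for large $m$ in both cases. Let $b_k^0(x)$ be the Bloch vectors of $\rho(x)$. Then
\[
\K_0(x,x')=\frac1{N^2}\sum_{A\ne\emptyset}D_0(A)\prod_{k\in A}b_k^0(x)\cdot b_k^0(x'),
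\]
and in particular $\K_0(x,x)=1$. For $x\ne x'$ the factors are independent and centered, with variance $1/3$. By \eqref{eq:trace}, the mean of $\K_0(x,x')^2$ over the input states is
\[
N^{-4}\sum_{A\ne\emptyset}3^{-|A|}D_0(A)^2\le\frac1{9N^2}.
\]
Hence $\|\ov\K_0-\id\|_\HS\le1/2$ with probability at least $1-\ov N^2/N^2\ge1-m^{-\varepsilon/2}$, and in that case $\kappa\le2$.

Now $n\le\ov N\le m^{\varepsilon/30}$ and $\Lambda=O(\log m)$. So Theorems~\ref{thm:trained} and \ref{thm:lazy} apply for large $m$, and the distance is at most $Cm^{-\varepsilon/10}\Lambda^{20}\le m^{-\varepsilon/11}$.
\end{proof}

\section{The role of the hypotheses}\label{app:counter}

In each of the following examples there is one input, $\mathcal O_k=\sigma_3$, and the law of $f$ at initialization stays away from the Gaussian law as $m\to\infty$.

\emph{Bounded $N$.} Assume \ref{A1} and \ref{A2} with $L=1$. Let a fixed number $k$ of qubits start in $|0\rangle$, and let the others be maximally mixed. Then $N^2=k/3$ and $|f|\le\sqrt{3k}$ for every $m$.

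\emph{Gates that are not scrambling.} Start from $|0^m\rangle$ and rotate the first qubit by $e^{-i\theta\sigma_2}$. Copy it to all the other qubits with a binary tree of CNOT gates, and let every other trainable gate be a rotation about the third axis. Then $F=m\cos2\theta$, so $N=m/\sqrt2$ and $f=\sqrt2\cos2\theta$. Compare \cite[Appendix A]{GDP}.

\emph{Several gates on one qubit between trainable layers.} Let $L=2$, start from $|0^m\rangle$, and use the same $2$-design for every block. Let $V_1$ be the product of the $m-1$ controlled-$\sigma_3$ gates between the first qubit and the others. Let $z$ be the third Bloch coordinate of the first qubit after $W_1$. The unitary $V_1$ multiplies the first two Bloch coordinates of every other qubit by $z$. By the law of large numbers, $|r|^2/m\to(1+2z^2)/9$ and $N^2/m\to5/27$. By Lemma~\ref{lem:clt}, $f$ converges in distribution to $\sqrt{3(1+2z^2)/5}\;Z$, where $Z$ is a standard Gaussian independent of $z$. The variable $z$ is a continuous function on a torus with mean zero and positive variance, so $z^2$ is not constant. The limit therefore has variance $1$ and fourth moment larger than $3$.

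\end{document}
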